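# A modified Newton's method that converges to a best rank-one approximation of every tensor

Claude

*Autonomous unpublished manuscript*

**Keywords:** Tensor computation; Rank-one approximation; Modified Newton's method; Global optimization; Stable rank

**Abstract.** Chang, Sun and Chen proved that their modified Newton's method for rank-one approximation of third order tensors has a Karush–Kuhn–Tucker accumulation point. We modify the Newton step differently and replace the line search by a global search in at most $m+1$ variables. Here $m$ counts the singular values of the unfoldings above $\lambda^*/(20d)$, where $\lambda^*$ is the spectral norm and $d\ge3$ is the order. For every nonzero real tensor, the iterates converge R-quadratically to a best rank-one approximation. The cost of an iteration grows along the sequence, and relative accuracy $\varepsilon$ in the objective value costs $(d\log(8/\varepsilon))^{O(m)}$ times a polynomial in the input size. This is polynomial time when the order and the stable rank are bounded. Under the exponential time hypothesis, the exponent cannot be reduced to $o(m)$, even for $d=3$.

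## 1. Introduction

Rank-one approximation is the simplest way to compress a tensor, and it is the basic step of deflation and greedy algorithms. In this paper we ask how fast a Newton-type method can find the best such approximation, without any nondegeneracy assumption.

Let $\mathcal A\in\mathbb R^{I_1\times\cdots\times I_d}$ be nonzero, with $d\ge3$ and $N=I_1\cdots I_d$ entries. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm of a matrix. For $w=(w_1,\dots,w_d)$ with $w_i\in\mathbb R^{I_i}$, put
$$\otimes w=w_1\otimes\cdots\otimes w_d,\qquad a(w)=\langle\mathcal A,\otimes w\rangle,\qquad |w|=\max_i\|w_i\|.$$
The best rank-one approximation problem is
$$\min\ E(X)=\|\mathcal A-X\|^2\quad\text{s.t.}\quad \operatorname{rank}X\le1.\tag{1.1}$$
Let $S$ be the set of tuples of unit vectors. For $\omega\in S$ we have $E(s\otimes\omega)=\|\mathcal A\|^2-a(\omega)^2+(s-a(\omega))^2$. Hence the minimum in (1.1) is $E^*=\|\mathcal A\|^2-\lambda^{*2}$, where
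$$\lambda^*=\max_{\omega\in S}a(\omega).\tag{1.2}$$
Write $b=\nabla a$ and $B=\nabla^2a$. The Karush–Kuhn–Tucker (KKT) condition for (1.2) is
$$Pb(\omega):=b(\omega)-a(\omega)\omega=0.\tag{1.3}$$

The classical solvers for (1.3) are alternating least squares (ALS) and the Newton method of Zhang and Golub [23], whose matrix is $B(\omega)-\lambda I$. For $d=3$, Chang, Sun and Chen [6] replaced this matrix by $\gamma B(\omega)-\lambda I$ with $0<\gamma\le1$, and added a line search. Their main result [6, Theorem 3.1] is
$$\liminf_{p\to\infty}\|Pb(\omega^p)\|=0.\tag{1.4}$$

More is now known. The whole ALS sequence converges for generic tensors [22], and in fact for all tensors [21]. Hu and Li [14] proved a sublinear rate for all tensors and a linear rate for generic ones. General second-order methods reach $\varepsilon$-stationary points in $O(\varepsilon^{-3/2})$ steps on manifolds [1], and in $\widetilde O(\varepsilon^{-4/3})$ steps under third-order smoothness [12]. These results concern stationary points, which need not solve (1.1).

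Problem (1.1) itself is NP-hard [13]. Algebraic methods solve it in time exponential in the dimensions [17], or in time polynomial in the other two dimensions when $d=3$ and one dimension is fixed [11]. The closest earlier results are approximation schemes whose error is measured in the Frobenius norm [3,9,18,19]. Their running times are exponential in a power of $1/\varepsilon$.

We use two parameters. Let $A_{(i)}$ be the mode-$i$ unfolding of $\mathcal A$, and define
$$m=\#\Big\{(i,j):\sigma_j(A_{(i)})>\frac{\lambda^*}{20d}\Big\},\qquad r=\frac{\|\mathcal A\|^2}{\lambda^{*2}}.$$
We call $m$ the *threshold rank* and $r$ the *stable rank*. Thus $1/r$ is the fraction of $\|\mathcal A\|^2$ captured by a best rank-one approximation. Since $\sigma_1(A_{(i)})\ge\lambda^*$ and $\sum_j\sigma_j(A_{(i)})^2=\|\mathcal A\|^2$,
$$d\le m\le400d^3r.\tag{1.5}$$
The threshold rank can be much smaller than this bound. If $\mathcal A$ is a tensor of multilinear rank $(k_1,\dots,k_d)$ plus noise whose unfoldings have spectral norm at most $\lambda^*/(20d)$, then $m\le\sum k_i$.

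We give a modified Newton's method for which (1.4) is replaced by
$$0\le1-\lambda^p/\lambda^*\le8\cdot2^{-2^p}\quad\text{for all }p,\qquad \lambda^p=a(\omega^p).$$
The whole sequence of approximations converges to a solution of (1.1). The iterations become more expensive as $p$ grows, and relative accuracy $\varepsilon$ costs $(d\log(8/\varepsilon))^{O(m)}$ times a polynomial in the input size. For bounded $d$ and $r$, the dependence on the accuracy therefore drops from exponential in a power of $1/\varepsilon$ to polynomial in $\log(1/\varepsilon)$. To our knowledge, no such bound was known.

Several ingredients are classical. Truncation of the unfoldings comes from [8] and is also the idea behind [3,18]. The elimination of the remaining variables is a global Lyapunov–Schmidt reduction, as in [2]. Newton's iteration on power series is studied in [16], and truncation at logarithmic degree is familiar from Barvinok's method [4]. The point here is that a threshold independent of $\varepsilon$ suffices to place all solutions of (1.1) on one low-dimensional analytic surface.

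Section 2 describes the method, and Section 3 analyzes its convergence and cost. Section 4 proves a conditional lower bound that matches the exponent. Conclusions are drawn in Section 5.

## 2. The modified Newton's method

We use the following result of Renegar [17, Theorem 1.1, with one block of quantifiers].

**Theorem 2.1.** *The solvability of $q$ real polynomial equations and inequalities of degree at most $D\ge2$ in $k$ variables can be decided with $(qD)^{O(k)}$ arithmetic operations and comparisons. For integer coefficients of at most $\ell$ bits, $\ell^{O(1)}(qD)^{O(k)}$ bit operations suffice.*

### 2.1. The dominant subspace

Let $V_i\subset\mathbb R^{I_i}$ be subspaces, and let $Q_i$ be the orthogonal projector onto $V_i^\perp$. Put $V=V_1\times\cdots\times V_d$ and $Q=\operatorname{diag}(Q_1,\dots,Q_d)$. We call $V$ *admissible* for $\tau>0$ if, for each $i$,
$$\|Q_iA_{(i)}\|_2\le\tau,\qquad \dim V_i\le\#\{j:\sigma_j(A_{(i)})>0.7\tau\}.\tag{2.1}$$
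The left singular vectors with singular value above $\tau$ span such a space. The factor $0.7$ leaves room for rounding. Each $V_i$ is represented by a basis whose Gram matrix is within $0.01$ of $I$ in spectral norm.

Since $\lambda^*$ is unknown, we choose $\tau$ by halving. Start with $\tau_0$ equal to the sum of the absolute values of the entries of $\mathcal A$. For $\tau=\tau_0,\tau_0/2,\dots$, take an admissible $V$ and test, by Theorem 2.1, whether
$$\text{there is }v\in V\text{ with }|v|\le1\text{ and }a(v)\ge6d\tau.\tag{2.2}$$
Stop at the first success.

**Lemma 2.1.** *The procedure makes $O(\log(dN))$ tests, each with $\dim V\le m$. It stops with $6d\tau\le\lambda^*<14d\tau$.*

**Proof.** Success implies $\lambda^*\ge6d\tau$, so the first test fails. Let $\omega^*$ solve (1.2). Projecting its blocks onto the $V_i$ one at a time changes $a$ by at most $\tau$ each time, by (2.1). Hence the test succeeds whenever $\lambda^*\ge7d\tau$. The failure at $2\tau$ gives $\lambda^*<14d\tau$.

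Every tested value therefore satisfies $0.7\tau>\lambda^*/(20d)$, so $\dim V\le m$. The number of tests is as stated because $\tau_0\le N\lambda^*$. □

We fix the final $V$ and divide $\mathcal A$ by $6d\tau$. In the rest of Sections 2 and 3 we therefore have
$$\tau=\frac1{6d},\qquad 1\le\lambda^*<\frac73.\tag{2.3}$$

### 2.2. Directions

If $\omega$ is a KKT point with value $\lambda\ge1$, then $w=\lambda^{-1/(d-2)}\omega$ satisfies $w=b(w)$ and $|w|\le1$. With $v=w-Qw\in V$, it follows that
$$w=v+Qb(w).\tag{2.4}$$
We solve (2.4) for all $v\in V$ at once.

The $i$th block of $b(w)$ is $A_{(i)}$ applied to the Kronecker product of the other $d-1$ blocks of $w$. Taking these blocks, in order, from $d-1$ separate arguments defines a multilinear map $\beta$ with $b(w)=\beta(w,\dots,w)$. By (2.1),
$$|Q\beta(w^{(1)},\dots,w^{(d-1)})|\le\tau\,|w^{(1)}|\cdots|w^{(d-1)}|.\tag{2.5}$$
Define polynomial maps on $V$ by
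$$W_0(v)=v,\qquad W_j=\sum_{j_1+\cdots+j_{d-1}=j-1}Q\beta(W_{j_1},\dots,W_{j_{d-1}})\quad(j\ge1).\tag{2.6}$$
The map $W_j$ is homogeneous of degree $1+j(d-2)$, and $W=\sum_jW_j$ solves (2.4) as a formal power series. Put $W^{[L]}=\sum_{j<L}W_j$.

**Lemma 2.2.** *For $v\in V$ with $|v|\le1$, and for $L\ge1$,*
$$\sum_{j\ge L}|W_j(v)|\le\frac{2^{-L}}d\,|v|.\tag{2.7}$$
*If $w=b(w)$ and $|w|\le1$, then $w=W(v)$ with $v=w-Qw$.*

**Proof.** Let $f_0=1$ and $f_j=\sum f_{j_1}\cdots f_{j_{d-1}}$, with the summation as in (2.6). Induction with (2.5) gives $|W_j(v)|\le f_j\tau^j|v|$.

The partial sums $y_J=\sum_{j\le J}f_j(2\tau)^j$ satisfy $y_0=1$ and $y_{J+1}\le1+2\tau y_J^{d-1}$. Since $2\tau=1/(3d)$ and $(1+1/d)^{d-1}<3$, induction gives $y_J\le1+1/d$. Thus
$$\sum_{j\ge1}f_j(2\tau)^j\le1/d,\tag{2.8}$$
and (2.7) follows.

For the second assertion, note that $|v|\le|w|\le1$. By absolute convergence, $W(v)$ solves (2.4), and $|W(v)|\le1+1/d$. Subtracting the equations for $W(v)$ and $w$ and using (2.5), we get
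$$|W(v)-w|\le(d-1)\tau(1+1/d)^{d-2}|W(v)-w|\le\tfrac12|W(v)-w|.$$
Hence $W(v)=w$. □

The Newton equation for (2.4) at a polynomial map $Z=Z(v)$ is
$$\big(QB(Z)-I\big)\,\delta Z=Z-v-Qb(Z).\tag{2.9}$$
In comparison with the matrix $\gamma B-\lambda I$ of [6], the projector $Q$ takes the place of the scalar $\gamma$.

**Lemma 2.3.** *Let $Z=W^{[L]}$, and discard all monomials of degree greater than $2L(d-2)$. Then (2.9) has a unique solution, and $Z+\delta Z=W^{[2L]}$.*

**Proof.** The entries of $QB(Z)$ have no constant term. So $I-QB(Z)$ is inverted by a finite Neumann series in the truncated polynomial ring.

Every term of $W-Z$ has degree at least $1+L(d-2)$. Write
$$b(W)=b(Z)+B(Z)(W-Z)+R.$$
Each term of $R$ contains at least two factors from $W-Z$, so it is discarded. Substitution into $W=v+Qb(W)$ shows that the truncation of $W-Z$ solves (2.9). This truncation is $W^{[2L]}-W^{[L]}$. □

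### 2.3. The algorithm

Let $K$ be the box of pairs $(s,v)$ such that $0\le s\le30$ and the coordinates of $v\in V$ lie in $[-2,2]$. It contains every pair with $0\le s\le 30$ and $|v|\le1$.

**Algorithm 2.1** (Modified Newton's method with subspace search).

*Initialization.* Compute $V$ and scale $\mathcal A$ as in Section 2.1. Take any $\omega^0\in S$ with $\lambda^0=a(\omega^0)>0$. Set $X^0=\lambda^0\otimes\omega^0$ and $Z^0(v)=v$.

**for** $p=0,1,2,\dots$

- *Newton step.* Solve (2.9) at $Z^p$, discarding monomials of degree greater than $2^{p+1}(d-2)$. Set $Z^{p+1}=Z^p+\delta Z$.
- *Subspace search.* Put $\eta_p=2^{-2^{p+1}}$ and $Y(s,v)=s\otimes Z^{p+1}(v)$. Find a point of $K$ at which the polynomial
$$F_p(s,v)=\|\mathcal A-Y(s,v)\|^2+\eta_p\|Y(s,v)-X^p\|^2\tag{2.10}$$
is within $\eta_p^2$ of its minimum on $K$. Let $Y$ be the corresponding tensor.
- *Update.* If $F_p\ge E(X^p)$ at this point, set $X^{p+1}=X^p$. Otherwise set $X^{p+1}=\langle\mathcal A,Y\rangle Y/\|Y\|^2$.

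**end for**

In the second case of the update, $E(Y)<E(X^p)<\|\mathcal A\|^2$, so $\langle\mathcal A,Y\rangle>0$. Thus we can always write $X^p=\lambda^p\otimes\omega^p$ with $\omega^p\in S$ and $\lambda^p=a(\omega^p)>0$. Moreover $E(X^p)=\|\mathcal A\|^2-(\lambda^p)^2$, and $\lambda^p$ is nondecreasing. Lemma 2.3 gives $Z^p=W^{[2^p]}$.

After an affine change from $K$ to a cube, the search is carried out as follows.

**Lemma 2.4.** *Let $F$ be a polynomial of degree at most $D\ge2$ in $k$ variables, whose coefficients have absolute sum at most $H\ge1$. Let $0<\eta\le1/2$. A point of $[-1,1]^k$ at which $F$ is within $\eta$ of its minimum on this cube can be found with $D^{O(k)}\log(H/\eta)$ arithmetic operations. Its coordinates are dyadic numbers of $O(\log(DH/\eta))$ bits.*

**Proof.** The inequality $F\le t$ holds somewhere in a box $\prod[l_i,u_i]$ exactly when the system
$$F(c)\le t,\qquad\sum_i\big(y_i^2-(c_i-l_i)(u_i-c_i)\big)^2=0$$
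has a real solution $(c,y)$. By Theorem 2.1, this is decided with $D^{O(k)}$ operations.

Bisection on $[-H,H]$ gives $t$ with $\min F\le t\le\min F+\eta/2$. Now halve the sides of the cube repeatedly, each time keeping a half in which $F\le t$ somewhere. Stop when all sides are at most $\eta/(2DH)$. On the cube, $|F(c)-F(c')|\le DH\|c-c'\|_\infty$, so any corner of the final box will do. □

## 3. Global convergence analysis

Let $\mathcal X^*$ be the set of solutions of (1.1). We first show that the search surface passes close to each of them.

**Lemma 3.1.** *Let $X^*\in\mathcal X^*$, $L\ge1$ and $\eta=2^{-L}$. There is $(s,v)\in K$ such that $\widetilde X=s\otimes W^{[L]}(v)$ satisfies*
$$\|\widetilde X-X^*\|\le\tfrac32\lambda^*\eta,\qquad E(\widetilde X)-E^*\le7\lambda^{*2}\eta^2.$$

**Proof.** Write $X^*=\lambda^*\otimes\omega^*$, where $\omega^*$ solves (1.2). Put $t=(\lambda^*)^{-1/(d-2)}\le1$ and $v=t(I-Q)\omega^*$. Then $|v|\le t$, and Lemma 2.2 gives
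$$W^{[L]}(v)=t(\omega^*+h),\qquad|h|\le\eta/d.$$
Take $s=\lambda^*t^{-d}$. By (2.3), $s\le\lambda^{*4}<30$, so $(s,v)\in K$. We have $\widetilde X=\lambda^*\otimes(\omega^*+h)$, and therefore
$$\|\widetilde X-X^*\|\le\lambda^*\big((1+\eta/d)^d-1\big)\le\lambda^*(e^\eta-1)\le\tfrac32\lambda^*\eta.$$

Expand $\widetilde X-X^*$ in the blocks of $h$. By (1.3), the terms linear in $h$ are orthogonal to $\mathcal A-X^*$. For the other terms we use $|\langle\mathcal A-X^*,\otimes w\rangle|\le2\lambda^*\prod_i\|w_i\|$. This gives
$$|\langle\mathcal A-X^*,\widetilde X-X^*\rangle|\le2\lambda^{*2}(e^\eta-1-\eta)\le2\lambda^{*2}\eta^2.$$
The second assertion now follows from
$$E(\widetilde X)-E^*=\|\widetilde X-X^*\|^2-2\langle\mathcal A-X^*,\widetilde X-X^*\rangle.\qquad\square$$

**Lemma 3.2.** *Let $\rho_p=\operatorname{dist}(X^p,\mathcal X^*)$. Then*
$$E(X^{p+1})-E^*\le8\lambda^{*2}\eta_p,\qquad\|X^{p+1}-X^p\|\le\rho_p+7\lambda^*\sqrt{\eta_p}.$$

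**Proof.** Write $\eta=\eta_p\le1/4$. Let $Y'=X^p$ in the first case of the update, and $Y'=Y$ in the second. In both cases,
$$E(Y')+\eta\|Y'-X^p\|^2\le\min_KF_p+\eta^2.$$
Apply Lemma 3.1, with $L=2^{p+1}$, to a point of $\mathcal X^*$ nearest to $X^p$. Since $\lambda^*\ge1$, we obtain
$$E(Y')-E^*+\eta\|Y'-X^p\|^2\le8\lambda^{*2}\eta^2+\eta\big(\rho_p+\tfrac32\lambda^*\eta\big)^2.\tag{3.1}$$
As $\rho_p\le2\lambda^*$, the right-hand side is at most $8\lambda^{*2}\eta$.

The tensor $X^{p+1}$ is the orthogonal projection of $\mathcal A$ onto the line spanned by $Y'$. Hence $E(X^{p+1})\le E(Y')$, which proves the first inequality. For the same reason,
$$\|X^{p+1}-Y'\|^2=E(Y')-E(X^{p+1})\le8\lambda^{*2}\eta.$$
Dividing (3.1) by $\eta$ gives $\|Y'-X^p\|\le\rho_p+\frac32\lambda^*\eta+\lambda^*\sqrt{8\eta}$. The triangle inequality completes the proof. □

We now prove the main result. Its statement does not depend on the scaling (2.3).

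**Theorem 3.1.** *Let $\mathcal A$ be any nonzero real tensor of order $d\ge3$, and let $a(\omega^0)>0$. The values $\lambda^p$ generated by Algorithm 2.1 are nondecreasing, and for all $p\ge0$,*
$$1-\frac{\lambda^p}{\lambda^*}\le\frac{E(X^p)-E^*}{\lambda^{*2}}\le8\cdot2^{-2^p},\qquad\|Pb(\omega^p)\|^2\le8d\,\lambda^{*2}\,2^{-2^p}.\tag{3.2}$$
*Moreover, there are a best rank-one approximation $X^\infty$ and constants $C,\theta>0$, depending on $\mathcal A$, such that*
$$\|X^p-X^\infty\|\le C\,2^{-\theta2^p}.\tag{3.3}$$

**Proof.** We have $E(X^p)-E^*=\lambda^{*2}-(\lambda^p)^2$. So the first part of (3.2) is trivial for $p=0$, and follows from Lemma 3.2 for $p\ge1$. Each block of $b(\omega^p)$ has norm at most $\lambda^*$, whence
$$\|Pb(\omega^p)\|^2=\sum_i\big(\|b_i(\omega^p)\|^2-(\lambda^p)^2\big)\le d\big(\lambda^{*2}-(\lambda^p)^2\big).$$
This proves the second part.

The Łojasiewicz inequality [5, Corollary 2.6.7] states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C_1|f|^\theta$ for some $C_1>0$ and $0<\theta\le1$. Apply it to $f=E-E^*$ and $g=\operatorname{dist}(\cdot,\mathcal X^*)$ on the set $\{\operatorname{rank}X\le1,\ \|X\|\le\lambda^*\}$. By (3.2), we get $\rho_p\le C_2\,2^{-\theta2^p}$.

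Since $\sqrt{\eta_p}=2^{-2^p}$, Lemma 3.2 gives $\|X^{p+1}-X^p\|\le C_3\,2^{-\theta2^p}$. Summation shows that $X^p$ converges and satisfies (3.3). The limit lies in $\mathcal X^*$ because $\rho_p\to0$. □

The proof of (3.2) uses nothing about $X^p$ beyond the form $X^p=a(\omega^p)\otimes\omega^p$. So (3.2) remains true if steps of ALS, or of the method of [6], are inserted between the iterations.

**Theorem 3.2.** *Let $0<\varepsilon<1$. Algorithm 2.1 reaches $E(X^p)-E^*\le\varepsilon\lambda^{*2}$, and hence $\lambda^p\ge(1-\varepsilon)\lambda^*$, within $\lceil\log_2\log_2(8/\varepsilon)\rceil$ iterations. Apart from the singular value decompositions of the $d$ unfoldings, this takes at most*
$$N\log(2N)\,\big(d\log(8/\varepsilon)\big)^{O(m)}\tag{3.4}$$
*arithmetic operations. If $\mathcal A$ and $X^0$ are rational, the whole computation takes $(d\log(8/\varepsilon))^{O(m)}$ times a polynomial in their bit size. The implied constants are absolute.*

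**Proof.** The iteration count follows from (3.2). Let $p$ be this count and put $L=2^p\le2\log_2(8/\varepsilon)$.

All polynomials in the algorithm have degree at most $D=2d^2L$ and at most $m+1$ variables. Thus one polynomial addition or multiplication costs $D^{O(m)}$ operations. Forming a test (2.2), summing the Neumann series for (2.9), and forming (2.10) each take $N(dmL)^{O(1)}$ such polynomial operations. Each test is decided with $d^{O(m)}$ arithmetic operations, and Lemma 2.1 bounds the number of tests.

After scaling, the entries of $\mathcal A$, $Q$, the bases and the iterates are at most $3$ in absolute value. By (2.8), $f_j\le(3d)^j$. The recursion (2.6) then bounds the absolute coefficient sum of each entry of $W_j$ by $(dN)^{O(d(j+1))}$. So Lemma 2.4 applies to (2.10) with $\log H=O(d^2L\log(dN))$. Adding these costs and using $d\le m$ gives (3.4).

For rational input we need rational admissible spaces. Let $G=A_{(i)}A_{(i)}^T$. Jacobi's method [10, Section 8.5], run with polynomially many bits, gives in polynomial time a rational square matrix $U$ and a rational nonnegative diagonal matrix $\Lambda$ such that
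$$\|U^TU-I\|_2\le0.01,\qquad\|G-U\Lambda U^T\|_2\le0.01\tau^2.$$
Let $V_i$ be spanned by the columns of $U$ with $\Lambda_{jj}>0.8\tau^2$. Then $\|Q_iGQ_i\|_2\le\tau^2$. By the minimax principle, $G$ has at least $\dim V_i$ eigenvalues above $0.78\tau^2$. Hence (2.1) holds.

The scaled tensor, the bases and $Q$ now have a common denominator of polynomial length. Every coefficient formed in the Newton steps is an integer polynomial of degree $(dL)^{O(1)}$ in their entries, and its length is polynomial in $L$ and the input size. The search returns a dyadic point of polynomial length. A new iterate is computed from that point, $Z^{p+1}$ and $\mathcal A$ alone, so lengths do not accumulate. The bit bound in Theorem 2.1 finishes the proof. □

By (1.5), for fixed $d$ the cost is $(\log(8/\varepsilon))^{O(r)}$ times a polynomial in the input size. In particular, if $d$ and $r$ are bounded, then (1.2) is solved to $L$ bits of relative accuracy in time polynomial in $L$ and the input size.

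## 4. A lower bound

One might hope for a cost of the form $\phi(r)$ times a fixed polynomial in the input size and $\log(1/\varepsilon)$. The next theorem rules this out under the exponential time hypothesis (ETH). We use the result of [7] that, under ETH, no algorithm decides whether an $n$-vertex graph has a $k$-clique in time $\phi(k)n^{o(k)}$, for any computable $\phi$.

The construction borrows two ideas from quantum computation: Chebyshev polynomials obtained from a product of two reflections [20], and weak couplings that produce a high-order interaction [15].

**Theorem 4.1.** *Assume ETH, and let $\phi$ be computable. There is no algorithm that, for every $r$ and $L$ and every nonzero rational third order tensor of bit size $\sigma$ and stable rank at most $r$, finds in time $\phi(r)(\sigma+L)^{o(r)}$ three nonzero rational vectors whose normalization $\omega$ satisfies $a(\omega)\ge(1-2^{-L})\lambda^*$. The same holds with the threshold rank in place of the stable rank.*

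**Proof.** Consider a graph on $\{1,\dots,n\}$ with at least one edge, and let $2\le k\le n$. Let $\mathcal E$ be the set of ordered pairs of adjacent vertices. Throughout the proof, $z=(z_0,\dots,z_k)$ is a unit vector.

*Step 1: a polynomial for the clique problem.* Put $t_i=i/(kn)$ and
$$g(z)=-\sum_{1\le\alpha<\alpha'\le k}\ \prod_{(i,j)\in\mathcal E}\big[(z_\alpha^2-t_i)^2+(z_{\alpha'}^2-t_j)^2\big].$$
If $i_1,\dots,i_k$ form a clique, take $z_\alpha^2=t_{i_\alpha}$ and use $z_0$ to make $\|z\|=1$. This shows that $\max g=0$.

Suppose there is no $k$-clique. Given $z$, let $t_{i_\alpha}$ be a grid point nearest to $z_\alpha^2$. Some pair $(i_\alpha,i_{\alpha'})$ is not in $\mathcal E$, and every factor in the corresponding product is at least $(2kn)^{-2}$. Hence
$$g(z)\le-\Delta,\qquad\Delta=(2kn)^{-2n^2}.$$
So the clique problem is decided by evaluating $g$ at any $z$ with $g(z)>\max g-\Delta$.

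*Step 2: products of orthogonal matrices.* Let $\Gamma_0,\dots,\Gamma_k$ be the matrices of size $2^{k+1}$ given by
$$\Gamma_\alpha=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes\alpha}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-\alpha)}.$$
They are symmetric, anticommute, and square to $I$. Thus $\Gamma=\sum z_\alpha\Gamma_\alpha$ is symmetric and orthogonal. The orthogonal matrix $O_\alpha=\Gamma\Gamma_\alpha$ satisfies $O_\alpha+O_\alpha^{-1}=2z_\alpha I$. The recurrence for the Chebyshev polynomials $T_j$ then gives
$$O_\alpha^j+O_\alpha^{-j}=2T_j(z_\alpha)I.$$

Expand $g$ in the products $T_{2i}(z_\alpha)T_{2j}(z_{\alpha'})$ with $i,j\le2n^2$, and substitute this identity. Pad each resulting matrix product to length $\ell=8n^2$ by inserting pairs $\Gamma\Gamma=I$. We obtain
$$g(z)I=\sum_\nu c_\nu\,C_{\nu,\ell}(z)\cdots C_{\nu,1}(z).\tag{4.1}$$
There are $n^{O(1)}$ terms, and the $c_\nu$ are rational numbers of $n^{O(1)}$ bits computable in polynomial time. Each $C_{\nu,i}$ is one of $\Gamma$, $\Gamma\Gamma_\alpha$, $\Gamma_\alpha\Gamma$. It is therefore linear in $z$ and orthogonal.

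*Step 3: the tensor.* Let $H_\nu(z)$ be the symmetric block tridiagonal matrix with blocks indexed by $0,\dots,\ell$, zero diagonal blocks, and $(i,i-1)$ block $C_{\nu,i}(z)$. Let $e$ be the first coordinate vector. Let $u_\nu(z)$ have $\Gamma e$ in block $0$, $c_\nu\Gamma e$ in block $\ell$, and zeros elsewhere. Put $H=\bigoplus_\nu H_\nu$ and $u=(u_\nu)_\nu$. Then $\|H\|_2\le2$, and $\|u\|$ does not depend on $z$.

Define $\mathcal A$ by $a(x,y,z)=x^TM(z)y$, where
$$M(z)=\begin{pmatrix}0&z^T&\mu u(z)^T\\z&0&0\\\mu u(z)&0&\mu H(z)\end{pmatrix}$$
is linear in $z$. Choose a power of two $\mu\le1/8$ so small that $\mu\|u\|\le1/2$ and $\|\mathcal A\|^2\le2k+3$. This is possible with $\log(1/\mu)=n^{O(1)}$, because $\|\mathcal A\|^2=2k+2$ when $\mu=0$. The tensor has bit size $2^{O(k)}n^{O(1)}$ and can be built in that time.

*Step 4: its spectral norm.* Since $\ell$ is even, the block pattern of $M(z)$ is bipartite, so its spectrum is symmetric about zero. Hence $\|M(z)\|_2$ is its largest eigenvalue $s(z)$, and $\lambda^*=\max_zs(z)$.

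By Schur complementation, the eigenvalues above $2\mu$ are the zeros of
$$\psi_z(\lambda)=\lambda-\lambda^{-1}-\mu^2u^T(\lambda I-\mu H)^{-1}u.$$
This function is increasing on $(2\mu,\infty)$. It satisfies $\psi_z(1)\le0<\psi_z(2)$, and $\psi_z'\le3$ on $[1,2]$. Therefore $s(z)\in[1,2]$, and the stable rank of $\mathcal A$ is at most $2k+3$.

Let $H_0$ be the adjacency matrix of the path on $0,\dots,\ell$, and put $R(\lambda)=(\lambda I-\mu H_0)^{-1}$. Conjugation by the orthogonal matrix $\operatorname{diag}(I,C_{\nu,1},C_{\nu,2}C_{\nu,1},\dots)$ turns $H_\nu$ into $H_0\otimes I$. Together with (4.1), this gives
$$u^T(\lambda I-\mu H)^{-1}u=\sum_\nu\big(R_{00}(\lambda)+c_\nu^2R_{\ell\ell}(\lambda)\big)+2R_{0\ell}(\lambda)\,g(z).\tag{4.2}$$
The sum on the right does not depend on $z$. The Neumann series of $R$ has nonnegative terms, so $R_{0\ell}(\lambda)\ge\mu^\ell2^{-\ell-1}$ on $[1,2]$.

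Let $z^*$ maximize $g$, and suppose that $g(z)\le g(z^*)-\Delta$. By (4.2),
$$\psi_{z^*}(s(z))\le-\kappa,\qquad\kappa=\mu^2(\mu/2)^\ell\Delta.$$
Hence $s(z^*)\ge s(z)+\kappa/3$. For all unit vectors $x$ and $y$ it follows that
$$a(x,y,z)\le s(z)\le(1-\kappa/6)\lambda^*.$$

Choose $L=n^{O(1)}$ with $2^{-L}<\kappa/6$. The third vector returned by the supposed algorithm then satisfies $g(z)>\max g-\Delta$ after normalization. The value $g(z)$ can be computed exactly, since it involves only the squares $z_\alpha^2$. This decides the clique problem in time $\phi_1(k)n^{o(k)}$ with $\phi_1$ computable, contrary to ETH. The statement for the threshold rank follows from (1.5). □

## 5. Conclusions

We replaced the scalar damping of [6] by a projector, and the line search by a search over a polynomial surface. The resulting method converges R-quadratically to a best rank-one approximation of every nonzero real tensor of order at least three. For fixed order, relative accuracy $\varepsilon$ costs $(\log(8/\varepsilon))^{O(m)}$ times a polynomial in the input size. Under ETH, the exponent is optimal up to a constant factor.

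These results concern Algorithm 2.1, not the unchanged iteration of [6], and they are theoretical. The constants in the exponent are large, and we report no numerical experiments. When $m$ is comparable to $I_1+\cdots+I_d$, the cost bound offers no gain over general algebraic methods. Finding a practical solver for the subspace search remains open.
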